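# A Classification of Coherent Gluing Rules for Finite Positive Causal Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Two causal models that agree on a shared submodel often have many joint models and no universal one. We determine all coherent ways of choosing among these joint models, for causal Bayesian networks with finite domains and positive mechanisms. A merging rule is coherent if it commutes with interventions on shared variables and abstractions of unshared variables, obeys the pasting law of pushouts, and is defined at least for two weak causes of one effect. We prove that such rules are classified by associative algebras. Every unshared variable keeps its mechanism. Every shared variable receives the mechanism $K_1*K_0^{-1}*K_2$, formed from its mechanisms in the two models and in their overlap. No continuity or parametric form is assumed. Noisy-OR and noisy-MAX are instances, and the only formula that ignores the names of values is $K_1+K_2-K_0$. No coherent rule merges every pair that has a joint model. Finally, we extend the additive formula to hidden confounding by adding cumulants. This extension may be signed, but it gives a proper causal model near every positive, unconfounded additive merge.

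## 1 INTRODUCTION

Causal knowledge is collected in studies that overlap only in part. Englberger and Dhami [2026] ask when two such models have a canonical union, and they take *canonical* to mean *universal*: the union should be a pushout. They construct pushouts under conditions that allow only one of the models to add parents to each shared variable. They also exhibit the obstacles posed by two causes of a shared effect and by two effects of a shared cause.

For example, suppose one study measures how a drug affects recovery and another measures how diet affects recovery. The studies usually leave the joint effect undetermined. One could add the risk differences, multiply the risk ratios, fit a noisy-OR gate, or maximize entropy. The remaining question is: *Which ways of merging causal models are coherent, and is one of them canonical?*

We answer it by giving up the universal property and keeping one of its consequences, the pasting law. This law says that merging in two stages has the same result as merging at once. We also ask that merging commute with interventions on shared variables and abstractions of unshared variables, and that it be possible for two sufficiently weak causes of one effect. For finite networks with positive mechanisms, we prove the following.

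1. **Classification.** These laws force the formula $K_1*K_0^{-1}*K_2$ at each shared variable, for an associative product attached to that variable. Every admissible choice of products satisfies the laws (Theorem 1).
2. **Canonicity.** A coherent rule that ignores the names of values must use $K_1+K_2-K_0$. Two models can be merged by such a rule exactly when this expression is positive (Theorem 2).
3. **Limits.** No coherent rule covers all pairs that have a joint model, and none commutes with arbitrary abstractions of the shared variables (Theorem 3).

We do not assume that the merged graph is the union of the given graphs, that the two sides contribute independent mechanisms, or that the rule is continuous. The form of the merged model is derived from the laws.

Two further results complement the classification. Theorem 4 extends the additive formula to hidden confounding, without a uniqueness claim. Proposition 5.2 treats two refinements of the values of a shared abstraction.

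## 2 RELATED WORK

Englberger and Dhami [2026] supply the setting and the question. On positive models, all our algebraic rules extend their pushout construction for submodels. Merging overlapping causal models is also studied as the causal marginal problem [Janzing, 2018, Gresele et al., 2022, Schooltink and Zennaro, 2026]. Garrido Mejia et al. [2022] select a merge by maximum entropy. Russo and Somers [2026] show that two single-cause reports typically do not identify a joint effect, and they recover its mean by assuming additivity. We derive additivity from invariance requirements and classify the alternatives.

Axiomatic work on combining causal judgments includes Bradley et al. [2014] and Alrajeh et al. [2020]. For distributions on one space, linear pooling has been characterized through marginalization [McConway, 1981] and, within a restricted class of rules, through order independence [Thapa et al., 2026]. Our inputs agree on their overlap and must both be preserved.

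The best-known instances of our rules are models of causal independence, which start from an associative operation on values [Pearl, 1988, Heckerman and Breese, 1996, Zhang and Poole, 1996]. Cozman [2004] axiomatizes noisy-OR. Our binary case parallels the finding of Gail et al. [1984] that linear and exponential regressions tolerate omitted covariates. Darroch [1974] discusses the invariance of additive interaction under grouping of categories. We know of no earlier classification of gluing rules for causal networks.

The aim resembles the classification of natural notions of independence in noncommutative probability [Muraki, 2003]. Replacing universal squares by chosen squares that paste is an idea found in Simpson [2018]. One lemma uses the splitting argument of Chentsov [1982]. Our last algebraic step is related to the correspondence between regular affine groups and radical rings [Caranti et al., 2006].

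## 3 BACKGROUND

### 3.1 CATEGORY-THEORETIC BACKGROUND

Only one fact about pushouts is needed. Consider a commuting diagram

$$\begin{array}{ccccc} M_0&\longrightarrow&M_1&\longrightarrow&M_1'\\ \downarrow&&\downarrow&&\downarrow\\ M_2&\longrightarrow&X&\longrightarrow&X'\end{array}$$

whose left square is a pushout. The **pasting law** states that the right square is a pushout if and only if the outer rectangle is. When $M_1$ grows to $M_1'$, we may therefore either update the old merge or start again.

### 3.2 CAUSAL BAYESIAN NETWORKS

Every variable $v$ has a fixed finite nonempty domain $D_v$, and infinitely many variables are available with each domain. Let $\Delta_v\subset\mathbb R^{D_v}$ be the set of strictly positive distributions, and let $e$ be the uniform one. We write $\sigma(\mu)$ for the sum of the coordinates of a vector $\mu$.

**Definition 1.** A *model* $M$ consists of a finite, possibly empty, set of variables $V_M$ and a mechanism $K^M_v(x)\in\Delta_v$ for each $v\in V_M$ and each assignment $x$ to the other variables. Its graph $G_M$ has an edge $w\to v$ when $K^M_v$ depends on $x_w$. This graph must be acyclic.

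For an assignment $z$ to $Z\subseteq V_M$, substituting $z$ gives a model $M^z$ on $V_M\setminus Z$. The product of its mechanisms is the distribution under $\mathrm{do}(Z=z)$.

**Definition 2.** A *block map* $\tau:M\to M'$ partitions $V_M$ into nonempty blocks, one for each variable of $M'$, and maps the joint domain of each block onto the domain of that variable. It *commutes with interventions* if, for every assignment $z$ to a union of blocks, it pushes the distribution under $\mathrm{do}(z)$ to the distribution under $\mathrm{do}(\tau z)$. It is an *abstraction* if, in addition, its blocks are intervals of a topological order.

We use the following **block criterion** [Englberger and Dhami, 2026, Lemma 7.10]. If the blocks are intervals of a topological order, it suffices to check the interventions that fix all blocks but one.

## 4 GLUING RULES

For $S\subseteq V_N$ and $w\notin S$, a *gate* of $w$ is the first element of $S$ on some directed path starting at $w$.

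**Definition 3 (Submodel).** We write $M\sqsubseteq N$ if:

- $V_M\subseteq V_N$;
- every intervention within $V_M$ gives the same distribution on $V_M$ in both models;
- every variable of $V_N\setminus V_M$ has at most one gate in $V_M$.

The last condition says that no omitted variable confounds two retained ones. Unlike Englberger and Dhami, we impose no further graphical conditions, so an extension may insert a mediator into an edge. Up to renaming, each of their submodel morphisms between positive models satisfies Definition 3.

**Definition 4 (Span and merge).** A *span* $(M_1,M_0,M_2)$ consists of models with $M_0\sqsubseteq M_1$ and $M_0\sqsubseteq M_2$, whose variable sets and graphs satisfy $V_1\cap V_2=V_0$ and have $G_1\cup G_2$ acyclic. The variables in $V_0$ are *shared*, and those in $U_i=V_i\setminus V_0$ are *private*. A *merge* is a model $X$ on $V_1\cup V_2$ with $M_1\sqsubseteq X$ and $M_2\sqsubseteq X$.

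A span is *elementary* if it has one shared variable and each side has one private variable, which has no parents.

A *private abstraction* from $(M_1,M_0,M_2)$ to $(M_1',M_0,M_2')$ is a pair of abstractions $M_i\to M_i'$ that leave each shared variable unchanged and whose blocks are intervals of one topological order of $G_1\cup G_2$. Renaming private variables or their values is a special case.

**Definition 5 (Gluing rule).** A *coherent gluing rule*, or simply a *gluing rule*, assigns a merge $M_1+_{M_0}M_2$ to some spans, subject to the following laws.

- **(G0) Weak effects.** For each variable $v$, each $p\in\Delta_v$ has a neighborhood $O$ with this property: the rule is defined on every elementary span in which the shared variable is $v$, its distribution is $p$, and both of its mechanisms take values in $O$.
- **(G1) Interventions.** If $M_1+_{M_0}M_2$ is defined and $z$ assigns values to some shared variables, then $M_1^z+_{M_0^z}M_2^z$ is defined and equals $(M_1+_{M_0}M_2)^z$.
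- **(G2) Private abstractions.** The rule is defined on the source of a private abstraction if and only if it is defined on the target. The induced block map between the merges then commutes with interventions.
- **(G3) Pasting.** If $(M_1',M_0,M_2)$ is a span and $M_0\sqsubseteq M_1\sqsubseteq M_1'$, then
$$M_1'+_{M_0}M_2=M_1'+_{M_1}(M_1+_{M_0}M_2),$$
where either side is defined if and only if the other is. The mirror image holds for the second model.

In particular, (G3) implies that if a span can be merged, so can a span obtained by passing to an intermediate submodel on one side. The smaller merge is then a submodel of the larger. We call this property *restriction*.

**Definition 6 (Mechanism algebra).** A *mechanism algebra* for $v$ is an associative bilinear product $*$ on $\mathbb R^{D_v}$, with a unit, such that $\sigma(\mu*\nu)=\sigma(\mu)\sigma(\nu)$ and every element of $\Delta_v$ is invertible. It is *normalized* if its unit is $e$.

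Choose a mechanism algebra for every variable. For a span, put

$$K^X_v(x)=\begin{cases}K^{M_i}_v(x),&v\in U_i,\\[2pt] K^{M_1}_v(x)*K^{M_0}_v(x)^{-1}*K^{M_2}_v(x),&v\in V_0,\end{cases}\tag{4.1}$$

where each mechanism reads the coordinates of $x$ that belong to its model. We abbreviate the second line to $K_1*K_0^{-1}*K_2$. Replacing $\mu*\nu$ by $\mu*e^{-1}*\nu$ normalizes the algebra without changing this expression.

**Proposition 4.1.** *Formula (4.1), applied to all spans on which its values are strictly positive, is a gluing rule.*

*Proof.* See Section 7.2. $\square$

We call these the *algebraic rules*. If side $i$ adds no private parent to a shared variable, then $K_i=K_0$ there, and (4.1) copies the mechanism of the other side. Every algebraic rule therefore extends Theorem 1 of Englberger and Dhami [2026] on positive models.

## 5 MERGING CAUSAL MODELS COHERENTLY

### 5.1 ALL GLUING RULES ARE ALGEBRAIC

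**Theorem 1 (Classification).** *For every gluing rule there is a unique family of normalized mechanism algebras, one for each variable, such that the rule is given by (4.1) wherever it is defined. The maximal gluing rules are therefore exactly the algebraic rules. An algebraic rule is symmetric in $M_1$ and $M_2$ if and only if its normalized algebras are commutative.*

*Proof.* See Section 7.2. $\square$

A rule is thus determined on networks of every size by one finite multiplication table per variable. For a binary variable, the table has a single parameter.

**Corollary 5.1 (Binary variables).** *Fix a gluing rule and a binary shared variable. Let $r_0,r_1,r_2,r$ be the probabilities of the value $1$ under its mechanisms in $M_0,M_1,M_2$ and the merge. Either $r=r_1+r_2-r_0$ always holds, or there is a constant $\lambda\in\mathbb R\setminus(0,1)$ such that always*

$$r-\lambda=\frac{(r_1-\lambda)(r_2-\lambda)}{r_0-\lambda}.\tag{5.1}$$

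*All these possibilities occur.*

*Proof.* See Section 7.2. $\square$

The choice $\lambda=0$ multiplies risk ratios, and $\lambda=1$ gives noisy-OR. We regard the additive case as $\lambda=\infty$.

**Example 1 (Larger domains).** On $\{0,\dots,n-1\}$, define $\delta_i*\delta_j=\delta_{\max(i,j)}$. Cumulative sums turn this into the coordinatewise product, so positive distributions are invertible. The resulting rule is noisy-MAX.

The product with $\delta_i*\delta_0=\delta_i$ and $\delta_i*\delta_j=\delta_j$ for $j\ne0$ lets the second cause override the first. Left multiplication by a positive distribution is injective, so this is also a mechanism algebra. It is noncommutative for $n\ge3$. Further examples arise by adjoining the unit $e$ to any nilpotent associative product on $\ker\sigma$.

**Example 2 (Forks and mediators).** Wherever it is defined, every gluing rule merges $Z\to A$ and $Z\to B$ along $Z$ into the fork $A\leftarrow Z\to B$. Conditional independence is a consequence of the laws.

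Now merge $Z\to A\to Y$ and $Z\to B\to Y$ along $Z\to Y$. The mechanism of $Y$ is
$$K_1(a)*K_0(z)^{-1}*K_2(b).$$
It depends on $z$, so the merge contains an edge $Z\to Y$ found in neither input. This edge prevents the shared effect from being counted twice.

**Example 3 (Counter-Example: Additive Log-Odds).** Maximizing the conditional entropy of a binary effect of two independent weak causes gives log-odds of the form $f(a)+g(b)$. No gluing rule does this at every base rate.

To see this, take fair binary causes with $r_1,r_2\in\{r_0\pm h\}$, and let $\ell$ be the logit function. By Corollary 5.1, the double difference of $\ell(r)$ is
$$4h^2\left(\ell''(r_0)+\frac{\ell'(r_0)}{r_0-\lambda}\right)+o(h^2).$$
For it to vanish we need $1/(r_0-\lambda)=(1-2r_0)/(r_0(1-r_0))$. At $r_0=1/2$ this forces $\lambda=\infty$, which fails at every other base rate.

### 5.2 THE CANONICAL RULE

Noisy-OR needs to know which value means "absent", and noisy-MAX needs an order on the values. The models do not supply this information. Call a gluing rule *label-free* if permuting the values of a shared variable preserves whether the rule is defined and permutes the merge in the same way.

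**Theorem 2 (Canonicity).** *Wherever it is defined, a label-free gluing rule keeps every private mechanism and gives every shared variable the mechanism*

$$K_1+K_2-K_0.\tag{5.2}$$

*Conversely, this formula defines a symmetric, label-free gluing rule on all spans where it is strictly positive.*

*Proof.* See Section 7.2. $\square$

We call this the *additive rule*. The theorem singles out a merge by invariance. It does not assert that the underlying system has no interaction.

### 5.3 LIMITS OF COHERENT MERGING

Definition 5 allows partial rules and asks for invariance only under private abstractions. Neither restriction can be removed.

**Theorem 3 (Impossibility).**

1. *No gluing rule is defined on every span that has a merge. This fails already for elementary spans of binary variables.*
2. *No gluing rule satisfies (G2) if the abstractions may also relabel and group shared variables, in the same way in all three models.*

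*Proof.* See Section 7.2. $\square$

### 5.4 MERGING MODELS WITH HIDDEN CONFOUNDING

Fix a total order on $V=V_1\cup V_2$, and suppose all domains have at least two values. A *confounded model* on $W\subseteq V$ is a random tuple of functions $(F_v)_{v\in W}$, where $F_v$ computes $v$ from its predecessors in $W$. The joint distribution of these functions is arbitrary.

We identify such a model with its interventional distributions. Following Tian and Pearl [2002], these are encoded by
$$Q(x,S)=p_{\mathrm{do}(x_{W\setminus S})}(x_S)=\Pr\big[F_v(x_{<v})=x_v\text{ for all }v\in S\big].$$
Introduce commuting symbols $\varepsilon_v$ with $\varepsilon_v^2=0$, write $\varepsilon_S=\prod_{v\in S}\varepsilon_v$, and put
$$Q(x)=\sum_{S\subseteq W}Q(x,S)\,\varepsilon_S.$$
This polynomial has constant term $1$, so it is invertible. The *marginal* of a model on a subset consists of the distributions of that subset under interventions within it.

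**Theorem 4 (Hidden confounding).** *Let $Q_1,Q_2$ be confounded models on $V_1,V_2$ with a common marginal $Q_0$ on $V_0=V_1\cap V_2$. Define*

$$Q(x)=\frac{Q_1(x)\,Q_2(x)}{Q_0(x)}.\tag{5.3}$$

1. *$Q$ has marginals $Q_1$ and $Q_2$. It is an affine combination of confounded models, possibly with negative weights.*
2. *The formula is symmetric and label-free. It satisfies the identities in (G1)–(G3), with submodels read as marginals and signed results allowed.*
3. *Suppose the inputs form a span, compatible with the order, on which the additive rule is defined. Then $Q$ is the additive merge. For all sufficiently close confounded inputs on the same variables with a common marginal, (5.3) is itself a confounded model.*

*Proof.* See Section 7.2. $\square$

The coefficients of $\log Q(x)$ are the joint cumulants of the indicators $\mathbb I[F_v(x_{<v})=x_v]$. They are interventional counterparts of the interaction measures of Streitberg [1990]. Formula (5.3) adds the cumulants of the two models and subtracts those of the overlap.

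### 5.5 MERGING VALUE REFINEMENTS OF A SHARED ABSTRACTION

A *value refinement* is an abstraction whose blocks are single variables. Consider value refinements $M_1\twoheadrightarrow M_0\twoheadleftarrow M_2$ with a common topological order, and index all three models by the same ordered set.

A *refinement rule* assigns to every such pair a model $P$ with domains $D_{1,v}\times_{D_{0,v}}D_{2,v}$, such that both projections commute with interventions. Call the rule *natural* if:

- intervening on $P$ gives the result of the rule for the intervened inputs;
- every further value refinement $M_1'\twoheadrightarrow M_1$ respecting the order induces a map $P'\to P$ that commutes with interventions.

**Proposition 5.2.** *There is exactly one natural refinement rule. If values $a$ and $b$ both abstract to $c$, its mechanism gives $(a,b)$ the probability*
$$\frac{K_1(x)(a)\,K_2(x)(b)}{K_0(x)(c)}.$$

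*Proof.* See Section 7.2. $\square$

The formula itself is the Markov combination of Dawid and Lauritzen [1993], applied to each mechanism.

## 6 CONCLUSION AND FUTURE WORK

For finite positive causal Bayesian networks, the laws of Definition 5 determine the form of every merge. The only freedom is one associative algebra per variable, and invariance under relabeling removes that freedom. This yields a canonical merge for colliders, forks and competing mediators whenever the additive formula is positive.

Three questions remain open. We have not proved that (5.3) is the only coherent label-free extension to hidden confounding. The classification does not cover mechanisms with zeros or continuous domains. Proposition 5.2 does not cover refinements that split a variable into several.

## References

D. Alrajeh, H. Chockler, and J. Y. Halpern. Combining experts' causal judgments. *Artificial Intelligence*, 288, 2020.

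R. Bradley, F. Dietrich, and C. List. Aggregating causal judgments. *Philosophy of Science*, 81(4), 2014.

A. Caranti, F. Dalla Volta, and M. Sala. Abelian regular subgroups of the affine group and radical rings. *Publicationes Mathematicae Debrecen*, 69, 2006.

N. N. Chentsov. *Statistical Decision Rules and Optimal Inference*. American Mathematical Society, 1982.

F. G. Cozman. Axiomatizing noisy-OR. In *ECAI*, 2004.

J. N. Darroch. Multiplicative and additive interaction in contingency tables. *Biometrika*, 61(2), 1974.

A. P. Dawid and S. L. Lauritzen. Hyper Markov laws in the statistical analysis of decomposable graphical models. *Annals of Statistics*, 21(3), 1993.

M. Englberger and D. S. Dhami. Canonically gluing causal models along shared substructures. In *UAI*, PMLR 337:1474–1497, 2026.

M. H. Gail, S. Wieand, and S. Piantadosi. Biased estimates of treatment effect in randomized experiments with nonlinear regressions and omitted covariates. *Biometrika*, 71(3), 1984.

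S. H. Garrido Mejia, E. Kirschbaum, and D. Janzing. Obtaining causal information by merging datasets with MAXENT. In *AISTATS*, 2022.

L. Gresele et al. Causal inference through the structural causal marginal problem. In *ICML*, 2022.

D. Heckerman and J. S. Breese. Causal independence for probability assessment and inference using Bayesian networks. *IEEE Transactions on Systems, Man, and Cybernetics A*, 26(6), 1996.

D. Janzing. Merging joint distributions via causal model classes with low VC dimension. arXiv:1804.03206, 2018.

K. J. McConway. Marginalization and linear opinion pools. *Journal of the American Statistical Association*, 76, 1981.

N. Muraki. The five independences as natural products. *Infinite Dimensional Analysis, Quantum Probability and Related Topics*, 6(3), 2003.

J. Pearl. *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann, 1988.

F. Russo and M. Somers. Operationalising relative causal knowledge: Backbone identifiability from private reports on a shared outcome. arXiv:2608.10664, 2026.

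W. Schooltink and F. M. Zennaro. Multi-level causal embeddings. arXiv:2602.22287, 2026.

A. Simpson. Category-theoretic structure for independence and conditional independence. *Electronic Notes in Theoretical Computer Science*, 336, 2018.

B. Streitberg. Lancaster interactions revisited. *Annals of Statistics*, 18(4), 1990.

R. B. Thapa, A. Darijani, J. Beyerer, and S. Staab. Compositional boundaries for density fusion. arXiv:2606.05871, 2026.

J. Tian and J. Pearl. A general identification condition for causal effects. In *AAAI*, 2002.

N. L. Zhang and D. Poole. Exploiting causal independence in Bayesian network inference. *Journal of Artificial Intelligence Research*, 5, 1996.

## 7 APPENDIX

### 7.1 TWO LEMMAS

**Lemma 7.1 (Marginalization).** *Let $N$ be a model, $H$ a DAG on $V_N$ containing $G_N$, and $S\subseteq V_N$. Suppose each variable outside $S$ has at most one gate in $S$ with respect to $H$. Let $U(v)$ be the set of outside variables with gate $v$. Then $N$ has a unique submodel on $S$, with mechanisms*

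$$\bar K_v(z)=\sum_u\omega_v(u\mid z)\,K^N_v(z,u),\qquad \omega_v(u\mid z)=\prod_{w\in U(v)}K^N_w(z,u)(u_w),\tag{7.1}$$

*where $u$ ranges over assignments to $U(v)$. The weights $\omega_v(\cdot\mid z)$ sum to one, and every edge of the submodel corresponds to a directed path in $H$.*

*Proof.* An outside parent of a variable in $U(v)\cup\{v\}$ has gate $v$, so it lies in $U(v)$. Hence (7.1) is well defined and depends only on ancestors of $v$ in $S$. Summing in reverse topological order shows that the weights sum to one.

Consider any intervention within $S$. The children of an outside variable without a gate are again such variables, so all of these can be summed out first. The remaining sum factors over the disjoint sets $U(v)$. Its factor at $v$ is $1$ if $v$ is intervened on, and $\bar K_v(z)(z_v)$ otherwise. This proves existence. Uniqueness holds because interventional distributions determine mechanisms. $\square$

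**Lemma 7.2 (Natural couplings).** *Fix a measure-preserving map $(B,\beta)\to(C,\gamma)$ of finite positive probability spaces. Suppose that every such map $(A,\alpha)\to(C,\gamma)$ is assigned a coupling $\pi_A$ of $\alpha$ and $\beta$ on $A\times_CB$. Suppose also that every measure-preserving map $A'\to A$ over $C$ pushes $\pi_{A'}$ to $\pi_A$. Then $\pi_A(a,b)=\alpha(a)\beta(b)/\gamma(c)$ whenever $a$ and $b$ lie over $c$.*

*Proof.* Split each $a$ into $n_a=\lceil n\alpha(a)\rceil-1$ regular pieces of mass $1/n$ and one remainder of mass in $(0,1/n]$. Fix $b$ over $c$. Swapping two regular pieces over $c$ is a measure-preserving map over $C$, so all these pieces have the same joint mass $\rho$ with $b$. Thus $\pi_A(a,b)=n_a\rho+d_a$, with $0\le d_a\le1/n$.

Summing over the points $a'$ above $c$ and eliminating $\rho$ gives, for large $n$,
$$\pi_A(a,b)=\frac{n_a}{\sum_{a'}n_{a'}}\Big(\beta(b)-\sum_{a'}d_{a'}\Big)+d_a.$$
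Let $n\to\infty$. $\square$

### 7.2 PROOFS

#### Proof of Proposition 4.1

**Step 1: $X$ is a merge.** The vectors in (4.1) have sum one because $\sigma$ is multiplicative. Their dependencies lie in $H=G_0\cup G_1\cup G_2$. This graph is acyclic, since edges of $G_0$ correspond to paths in $G_1$.

All edges of $H$ incident to $U_2$ come from $G_2$. A variable of $U_2$ therefore has the same gates in $V_1$, with respect to $H$, as it has in $V_0$ with respect to $G_2$. Apply Lemma 7.1 to $X$ and $S=V_1$. The mechanisms on $U_1$ are unchanged. At a shared variable, the weights in (7.1) are those of $M_2$, and they average $K_2$ to $K_0$. By bilinearity, they average $K_1*K_0^{-1}*K_2$ to $K_1$. Thus $M_1\sqsubseteq X$, and likewise $M_2\sqsubseteq X$.

**Step 2: (G0) and (G1).** The formula is continuous and equals $p$ when $K_0=K_1=K_2=p$, which gives (G0). It commutes with substitution of values, which gives (G1).

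**Step 3: (G2).** Let $\tau$ be a private abstraction. Fixing all variables except a shared variable $v$ shows that $K_v^{M_i'}(\tau x)=K_v^{M_i}(x)$. The same identity then holds for (4.1). Since $\tau$ is surjective, the formula is positive for one span exactly when it is positive for the other.

When everything outside a private block is fixed, that block has the same distribution in $X$ as in its own model $M_i$. It is therefore pushed to the correct mechanism of the target merge. A topological order of $G_1\cup G_2$ is also topological for $H$, so the block criterion gives (G2).

**Step 4: (G3).** Edges of $G_0$ and $G_1$ correspond to paths in $G_1'$. All the graph unions involved are therefore acyclic. By Lemma 7.1, $K_1$ is an average of values of $K_1'$. If the left side of (G3) is defined, the inner merge on the right is consequently positive and defined.

Once the inner merge is defined, the formulas for the two sides agree. At a variable of $V_0$,
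$$K_1'*K_1^{-1}*(K_1*K_0^{-1}*K_2)=K_1'*K_0^{-1}*K_2.$$
At a variable of $V_1\setminus V_0$, we have $K_1'*K_1^{-1}*K_1=K_1'$. All other mechanisms are copied. Hence either side is defined exactly when the other is, and they are equal. The mirror image is proved in the same way. $\square$

#### Proof of Theorem 1

Fix a gluing rule. Step 1 determines the private mechanisms. Steps 2–5 show that the shared mechanisms are given by bilinear products depending on $K_0$. Step 6 derives all these products from one associative algebra.

**Step 1: Private mechanisms are unchanged.** First suppose the rule is defined on a span with no shared variables and with single private variables $A$ and $B$. Every model on one variable abstracts to a model on a one-point variable. By (G2), the rule remains defined when $A$ is replaced by any other single variable. The joint distributions of these merges satisfy Lemma 7.2, with $C$ a point. So $A$ and $B$ are independent in the merge, and by positivity it has no edge.

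Now let $X=M_1+_{M_0}M_2$ be any defined merge. If some $U_i$ is empty, $X$ equals the other model and there is nothing to prove. Otherwise, fix all shared variables at $z$, using (G1). Then group each $U_i$ into one variable, using (G2). By the preceding paragraph, the distribution of $U_1$ in $X$ under $\mathrm{do}(z,u_2)$ does not depend on $u_2$.

This distribution is positive, and the mechanisms $K_w^X$ for $w\in U_1$ are its successive conditionals in a topological order of $G_X$. They therefore do not depend on $u_2$. Intervening on $V_1\setminus\{w\}$ and using $M_1\sqsubseteq X$ gives $K_w^X=K_w^{M_1}$. The same argument applies to $U_2$.

**Step 2: Elementary merges respect arbitrary grouping of private values.** Fix $v$ and $p\in\Delta_v$. An elementary span over $(v,p)$, with private variables $A$ and $B$, amounts to two decompositions into positive vectors,
$$p=\sum_a\mu_a=\sum_b\nu_b,\qquad \mu_a=p^{M_1}(A=a,\,v=\cdot),\quad \nu_b=p^{M_2}(B=b,\,v=\cdot).$$
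Put $\alpha_a=\sigma(\mu_a)$ and $\beta_b=\sigma(\nu_b)$. If the merge $X$ is defined, Step 1 gives
$$J(a,b):=p^X(A=a,\,B=b,\,v=\cdot)=\alpha_a\beta_b\,K_v^X(a,b).\tag{7.2}$$
By (G2), $J$ does not depend on the names of the private variables or their values.

Let $f$ be a surjection from the values of $A$ to those of a new variable $A'$. We claim that the rule is defined on the span with $\mu'_{a'}=\sum_{f(a)=a'}\mu_a$, and that
$$J'(a',b)=\sum_{f(a)=a'}J(a,b).\tag{7.3}$$

The map $f$ need not be an abstraction, since it may identify values with different effects. We therefore pass through a larger model $M_1^+$ with two private variables $A'$ and $N$, both without parents. The distribution of $A'$ is $f_*\alpha$. The variable $N$ takes values in $\prod_{a'}f^{-1}(a')$, and its coordinates are independent with distributions $\alpha(\cdot\mid f=a')$. Give $v$ the mechanism $K_v^{M_1}(n_{a'})$ at $(a',n)$.

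The map $(a',n)\mapsto n_{a'}$ is a private abstraction from $M_1^+$ to $M_1$. By (G2), $M_1^++_{M_0}M_2$ is defined and has the mechanism $K_v^X(n_{a'},b)$ at $v$. By Step 1, $A'$, $N$ and $B$ are independent in this merge. The submodel of $M_1^+$ on $\{A',v\}$ has the decomposition $(\mu'_{a'})$. Restriction shows that its merge is defined, and summing out $N$ gives (7.3). The same holds on the second side.

**Step 3: Weak elementary merges are bilinear.** Choose an open convex neighborhood $O\subseteq\Delta_v$ of $p$ as in (G0), and put
$$\Gamma=\{tq:t>0,\ q\in O\},\qquad I=\Gamma\cap(p-\Gamma).$$
Then $\Gamma$ is an open convex cone, and $I$ is an open set containing $p/2$. Call an elementary span *weak* if all $\mu_a$ and $\nu_b$ lie in $\Gamma$. The rule is defined on all weak spans.

For $\mu,\nu\in I$, let $\Psi(\mu,\nu)$ be $J(1,1)$ for the decompositions $(\mu,p-\mu)$ and $(\nu,p-\nu)$. Suppose $\mu$, $\mu'$ and $p-\mu-\mu'$ lie in $\Gamma$. Applying (7.3) to this three-term decomposition in three ways yields
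$$\Psi(\mu+\mu',\nu)=\Psi(\mu,\nu)+\Psi(\mu',\nu).$$

For each $\mu\in\Gamma$, we have $\mu/n\in I$ for all large integers $n$. By the identity above, $n\Psi(\mu/n,\nu)$ has the same value for all $n$ with $\mu/n\in I$. This extends $\Psi(\cdot,\nu)$ additively to $\Gamma$, and hence to $\Gamma-\Gamma=\mathbb R^{D_v}$. The extension is bounded on the open set $I$, where its entries are probabilities. An additive map that is bounded on an open set is linear.

The same reasoning applies to the second argument. Expanding in a basis chosen from $I$ shows that $\Psi$ is the restriction of a bilinear product on $\mathbb R^{D_v}$. Denote it by $\circ_p$.

Since $M_2\sqsubseteq X$, we have $\Psi(\mu,\nu)+\Psi(p-\mu,\nu)=\nu$. Thus $p$ is a left unit for $\circ_p$, and similarly a right unit. Equation (7.2) and bilinearity give $\sigma(\mu\circ_p\nu)=\sigma(\mu)\sigma(\nu)$.

For every weak span we now have
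$$J(a,b)=\mu_a\circ_p\nu_b.\tag{7.4}$$
If both private variables have at least two values, this follows from Step 2 by grouping the values other than $a$ and those other than $b$. If one has a single value, it follows from the unit law.

**Step 4: Equation (7.4) holds for every defined elementary merge.** For $0<t<1$, set
$$L(a'\mid a)=t\,\mathbb I[a'=a]+(1-t)\alpha_{a'},\qquad R(b'\mid b)=t\,\mathbb I[b'=b]+(1-t)\beta_{b'}.$$
Split each value $a$ into values $(a,a')$ with vectors $L(a'\mid a)\mu_a$, and split each $b$ in the same way. Forgetting $a'$ and $b'$ is a private abstraction. By (G2) and (7.2), the split span has a defined merge, with joint vectors $L(a'\mid a)R(b'\mid b)J(a,b)$.

Now forget $a$ and $b$ instead, using Step 2. The resulting span has vectors
$$t\mu_{a'}+(1-t)\alpha_{a'}p\qquad\text{and}\qquad t\nu_{b'}+(1-t)\beta_{b'}p,$$
so it is weak for small $t$. Step 3 and bilinearity give
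$$\sum_{a,b}L(a'\mid a)R(b'\mid b)\big(J(a,b)-\mu_a\circ_p\nu_b\big)=0$$
for all $a',b'$. The matrices $L$ and $R$ are invertible, since their eigenvalues lie in $\{1,t\}$. This proves (7.4). Dividing by $\alpha_a\beta_b$ gives $K_v^X=K_1\circ_pK_2$.

**Step 5: Reduction of arbitrary spans to elementary ones.** We claim that every defined merge satisfies
$$K_v^X=K_1\circ_{K_0}K_2\tag{7.5}$$
at each shared variable $v$ and each assignment. By (G1), we may fix the other shared variables and assume $V_0=\{v\}$.

Let $U_i^-$ consist of the private variables that are not descendants of $v$ in $M_i$. By Step 1, the remaining private variables are descendants of $v$ in $X$ as well. Hence $K_v^X$ depends only on $U_1^-\cup U_2^-$, and it equals the distribution of $v$ under an intervention on this set.

The set $U_i^-\cup\{v\}$ is closed under taking parents in $M_i$, so it carries a submodel with unchanged mechanisms. Applying restriction on each side, we may assume $U_i=U_i^-$.

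If some $U_i$ is now empty, then $K_i=K_0$ and the merge is the other model. Equation (7.5) is then the unit law. Otherwise, grouping each $U_i$ into one variable is a private abstraction to an elementary span. Equation (7.5) follows from (G2) and Step 4.

**Step 6: Pasting forces an associative algebra.** Fix $p\in\Delta_v$ and let $q$ be close to $p$. Let $\xi,\eta\in\ker\sigma$ be small. Take $M_0$ to be $v$ with distribution $p$, and let $A,N,B$ be independent uniform signs. Define three extensions by the mechanism of $v$:
$$M_1:\ p+A(q-p),\qquad M_1':\ p+A(q-p)+N\xi,\qquad M_2:\ p+B\eta.$$
Then $M_0\sqsubseteq M_1\sqsubseteq M_1'$. Grouping $A$ and $N$ turns $(M_1',M_0,M_2)$ into a weak span, so both sides of (G3) are defined. Evaluating them at $A=N=B=1$ with (7.5) gives
$$(q+\xi)\circ_p(p+\eta)=(q+\xi)\circ_q\big(q\circ_p(p+\eta)\big).$$

The vectors $q+\xi$ span $\mathbb R^{D_v}$, as do the vectors $p+\eta$. This identity and its mirror image therefore give, for all $\mu,\nu$,
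$$\mu\circ_p\nu=\mu\circ_q(q\circ_p\nu),\qquad \mu\circ_p\nu=(\mu\circ_pq)\circ_q\nu.\tag{7.6}$$
Apply the first identity with $\mu\circ_pq$ in place of $\mu$, and the second with $q\circ_p\nu$ in place of $\nu$:
$$(\mu\circ_pq)\circ_p\nu=(\mu\circ_pq)\circ_q(q\circ_p\nu)=\mu\circ_p(q\circ_p\nu).$$
The two outer expressions are linear in $q$, and the distributions close to $p$ span $\mathbb R^{D_v}$. Hence $\circ_p$ is associative.

Write $\circ_p$ as juxtaposition. Setting $\mu=p$ in the first identity of (7.6) shows that $\nu\mapsto q\nu$ is injective. The algebra is finite-dimensional, so $q$ is invertible, and (7.6) becomes
$$\mu\circ_q\nu=\mu q^{-1}\nu.$$
It follows that $\circ_p$ and $\circ_q$ have the same invertible elements. The $\circ_q$-inverse of such an element $y$ is $qy^{-1}q$, and
$$\mu\circ_q(qy^{-1}q)\circ_q\nu=\mu y^{-1}\nu.$$

Thus the set of invertible elements and the ternary operation $(\mu,y,\nu)\mapsto\mu y^{-1}\nu$ are locally constant as functions of $p$. Since $\Delta_v$ is connected, they are constant.

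Put $*=\circ_e$. Each $p\in\Delta_v$ is the unit of $\circ_p$. It is therefore invertible for $*$, and $\mu\circ_p\nu=\mu*p^{-1}*\nu$. So $*$ is a normalized mechanism algebra, and Step 1 together with (7.5) gives (4.1).

**Step 7: Uniqueness and symmetry.** Weak elementary spans over $e$ determine $\mu*\nu$ for all distributions $\mu,\nu$ close to $e$. By bilinearity they determine the normalized algebra. They also show that a symmetric rule has commutative algebras, and the converse is immediate from (4.1). Finally, Proposition 4.1 shows that every gluing rule extends to exactly one algebraic rule. $\square$

#### Proof of Corollary 5.1

Put $\xi=\delta_1-\delta_0$. A normalized product satisfies $\xi*\xi=\theta\xi$ for some real $\theta$. Every $\theta$ defines an associative product with unit $e$ for which $\sigma$ is multiplicative. The case $\theta=0$ gives the additive formula.

If $\theta\ne0$, put $\chi(se+t\xi)=s+\theta t$. Then $(\sigma,\chi)$ is an algebra isomorphism onto $\mathbb R\times\mathbb R$. On the distribution that gives probability $r$ to the value $1$, we have $\chi=\theta(r-\lambda)$, where $\lambda=1/2-1/\theta$. All positive distributions are therefore invertible exactly when $\lambda\notin(0,1)$. Applying $\chi$ to (4.1) gives (5.1). $\square$

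#### Proof of Theorem 2

Let $*$ be the normalized algebra of a label-free rule at a variable with at least two values. Permutations of the values fix $e$. Applying label-freeness to weak elementary spans over $e$ shows that each permutation is an algebra automorphism.

The subspace $T=\ker\sigma$ is an ideal. As a representation of the symmetric group, it is irreducible and has no nonzero fixed vector. The largest nilpotent ideal of the algebra $T$ is invariant under automorphisms, so it is either $0$ or $T$.

If it were $0$, Wedderburn's theorem would give $T$ an identity element. That element would be nonzero and fixed by every permutation, which is impossible. So $T$ is nilpotent. The span of $T*T$ is then a proper invariant subspace of $T$, and hence is zero.

For $\xi_0,\xi_1,\xi_2\in T$, it follows that
$$(e+\xi_1)*(e+\xi_0)^{-1}*(e+\xi_2)=e+\xi_1-\xi_0+\xi_2.$$
This is (5.2). Conversely, the product with unit $e$ and $T*T=0$ is a commutative, permutation-invariant mechanism algebra, so Proposition 4.1 applies. $\square$

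#### Proof of Theorem 3

**Part 1.** Fix a binary variable $v$. At $r_0=1/2$, the rule has the form
$$r=r_1+r_2-\tfrac12+\theta\,(r_1-\tfrac12)(r_2-\tfrac12).$$
Suppose $\theta\le0$. Let $A$ and $B$ be independent bits, each equal to $1$ with probability $2^{-1/2}$, and set
$$p(v=1\mid a,b)=0.1+0.8\,ab.$$
This model is a merge of its submodels on $\{A,v\}$ and $\{B,v\}$, and $r_0=1/2$. At $a=b=0$ we have $r_1=r_2=0.1$, so the rule would give $r\le-0.3$. It is therefore undefined on this span. If $\theta>0$, exchange the two values of $v$ in the example. The rule would then give $r\ge1.3$.

**Part 2.** Such a rule would be label-free, and hence additive. Let $M_0$ consist of independent uniform bits $v,w$. Let $M_1$ add a uniform sign $A$ that gives $v$ the distribution $e+A\xi$. Let $M_2$ add a uniform sign $B$ that gives $w$ the distribution $e+B\xi$. Here $\xi\in\ker\sigma$ is small and nonzero.

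Grouping $v$ and $w$ produces a weak elementary span, so the strengthened (G2) makes both merges defined. Under $\mathrm{do}(A=B=1)$, the original merge gives $(v,w)$ the distribution $(e+\xi)\otimes(e+\xi)$. The additive merge of the grouped span gives
$$e\otimes e+\xi\otimes e+e\otimes\xi.$$
These differ by $\xi\otimes\xi\ne0$, a contradiction. $\square$

#### Proof of Theorem 4

**Step 1: Marginals.** Marginalizing out $U_2$ means taking the coefficient of $\varepsilon_{U_2}$ and summing over $x_{U_2}$. Neither $Q_1$ nor $Q_0$ involves these symbols or coordinates. The operation sends $Q_2$ to $Q_0$, and hence sends $Q$ to $Q_1$. The other marginal is obtained in the same way.

**Step 2: The affine hull.** For nonempty $S\subseteq V$ with last element $v$, consider the terms $g(x)\varepsilon_S$ in which $g$ depends only on $x_{\le v}$ and sums to zero over $x_v$. Let $\mathcal N$ be their linear span.

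The product of two such terms is zero unless their sets are disjoint. If they are disjoint, the term with the earlier last element does not depend on the other's last coordinate. The product is then another such term. So $\mathcal N$ is a nilpotent algebra, and $1+\mathcal N$ is a group under multiplication.

Put $E_W=\prod_{v\in W}(1+\varepsilon_v/|D_v|)$. A network on $W$ with independent, possibly deterministic, mechanisms has the polynomial
$$\prod_{v\in W}\big(1+K_v(x)(x_v)\,\varepsilon_v\big)=E_W\prod_{v\in W}(1+t_v\varepsilon_v),\qquad t_v=K_v(x)(x_v)-\frac1{|D_v|}.\tag{7.7}$$
Each $t_v\varepsilon_v$ lies in $\mathcal N$. Confounded models are mixtures of deterministic networks, so all confounded models on $W$ lie in $E_W(1+\mathcal N)$. Since $E_{V_1}E_{V_2}/E_{V_0}=E_V$, we obtain $Q\in E_V(1+\mathcal N)$.

Conversely, (7.7) with $W=V$ is a confounded model for all small functions $t_v(x_{\le v})$ that sum to zero over $x_v$. To realize it, draw all the values $F_v(x_{<v})$ independently from the mechanisms. The expression is affine in each $t_v$. Taking differences and rescaling shows that, for every nonempty $S$, the term $E_V\prod_{v\in S}t_v\varepsilon_v$ lies in the direction space of the affine hull.

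Every generator $g\varepsilon_S$ of $\mathcal N$ has the form $\prod_{v\in S}t_v\varepsilon_v$. Indeed, for each $v\in S$ except the last, choose a nowhere-zero function $t_v(x_v)$ with sum zero, which is possible because $|D_v|\ge2$. For the last element, take $g$ divided by the product of these functions. Hence $E_V(1+\mathcal N)$ is exactly the affine hull of the confounded models on $V$. This proves part 1.

**Step 3: The identities.** Symmetry and invariance under relabeling are immediate. An intervention fixes $x_v$ and sets $\varepsilon_v=0$. This is a ring homomorphism, so it commutes with (5.3). Pasting is the identity
$$Q_1'\,(Q_1Q_2/Q_0)\,/\,Q_1=Q_1'Q_2/Q_0.$$

For private abstractions, let $W_i\subseteq U_i$ be the union of the blocks that are not intervened on. Regard each polynomial as a polynomial in the private symbols, with coefficients in the shared symbols. Then
$$[\varepsilon_{W_1}\varepsilon_{W_2}]Q=\frac{[\varepsilon_{W_1}]Q_1\cdot[\varepsilon_{W_2}]Q_2}{Q_0}.$$
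Commutation with interventions says that summing $[\varepsilon_{W_i}]Q_i$ over the values $x_{W_i}$ above a given abstract value yields the corresponding coefficient of the abstract model. The two sums act on separate factors, so the same statement holds for $Q$. This proves part 2.

**Step 4: Positivity near additive merges.** We have
$$\frac{(1+a\varepsilon_v)(1+b\varepsilon_v)}{1+c\varepsilon_v}=1+(a+b-c)\varepsilon_v.$$
By (7.7), formula (5.3) therefore agrees with the additive rule on its domain.

An additive merge has positive mechanisms. Drawing all values $F_v(x_{<v})$ independently gives positive probability to every deterministic network. The merge thus lies in the relative interior of the polytope of confounded models. Formula (5.3) is continuous and, by Step 2, takes values in the affine hull of this polytope. All sufficiently close inputs are consequently mapped into the polytope. $\square$

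#### Proof of Proposition 5.2

Intervening on all variables but one reduces the question to a single variable. There, the rule assigns couplings that satisfy Lemma 7.2, which forces the stated formula.

Conversely, the formula is positive, respects the common order, and commutes with substitution of values. Summing it over the values $b$ above $c$ gives $K_1(x)(a)$, and summing over the values $a$ above $c$ gives $K_2(x)(b)$. For a further refinement of $M_1$, summing over the finer values above $a$ recovers the formula for $M_1$. By the block criterion, the projections and the induced maps commute with interventions. $\square$
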